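# Matrix-Free Equivalents of Least Squares for Known and Unknown Sample Size

Claude

*Autonomous unpublished manuscript*

**Summary.** A positive definite equation $Ax=y$ is to be solved from a sample $(A_i,y_i)$ whose arithmetic means converge, at no specified rate. We ask whether a one-pass procedure storing a few vectors can agree with least squares to first order. If the sample size and a positive lower bound for $A$ are given in advance, thirteen vectors suffice in any Hilbert space. This is proved under a moment bound for the error sums and a condition on $\|A_i\|$ which is automatic in linear regression. If the sample size is not given, a coordinate-free procedure in even dimension $N$ needs at least $N/2$ vectors, even for independent Gaussian errors (on which the regressors may depend). For stationary samples the sample size need not be given.

## Introduction: Least Squares without Matrices

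Let $(\xi_1,\eta_1),(\xi_2,\eta_2),\dots$ be pairs of random vectors in $R^N$ such that

$$\frac1n\sum_{i=1}^n\xi_i\xi_i^T\to A,\qquad \frac1n\sum_{i=1}^n\eta_i\to y\quad\text{a.s.,}\tag{1}$$

where $A$ is positive definite. The least squares estimate

$$\hat x_n=\Big(\sum_{i=1}^n\xi_i\xi_i^T\Big)^{-1}\sum_{i=1}^n\eta_i\tag{2}$$

tends to $A^{-1}y$, but it requires a matrix to be stored and inverted. Györfi (1980) showed that, if the means of $\|\xi_i\|^4$ converge as well, the same limit is reached by the Robbins-Monro iteration

$$z_n=z_{n-1}-\frac1n\big((\xi_n,z_{n-1})\xi_n-\eta_n\big).\tag{3}$$

This iteration stores one vector and uses only inner products and linear combinations.

In general (3) is less accurate than (2). For independent observations the usual remedy is to replace the gain $1/n$ by $n^{-\alpha}$, $1/2<\alpha<1$, and to average the iterates. Under (1) alone this destroys consistency. Indeed, let $N=1$ and $c>1/(1-\alpha)$, and let $(\xi_i^2,\eta_i)$ be alternately $(1,1)$ and $(3,-1)$ on the stretches $j^c<i\le (j+1)^c$. Then $A=2$ and $y=0$. The stretches are long compared with the reciprocal of the gain, so the iterates spend half of the time near $1$ and half near $-1/3$. Their average tends to $1/3$.

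We therefore ask whether *any* procedure with the computational means of (3) has the accuracy of (2), when the regressors are only known to satisfy (1). To fix the scale, suppose that the errors $\varepsilon_i=\eta_i-\xi_i\xi_i^TA^{-1}y$ satisfy

$$\mathbb E\Big\|\sum_{i\in I}\varepsilon_i\Big\|^2\le \text{const}\cdot|I|\quad\text{for every interval } I \text{ of positive integers.}\tag{4}$$

Then $\sqrt n(\hat x_n-A^{-1}y)$ is bounded in probability, and we look for estimates $x_n$ with

$$\sqrt n\,(x_n-\hat x_n)\to0\quad\text{in probability.}\tag{5}$$

The answer depends on whether the procedure is told when it will have to stop.

**Proposition.** *Consider procedures which read the sample once, act on vectors only by inner products and linear combinations, and are given a positive number below the smallest eigenvalue of $A$.*

*(a) If $n$ is given in advance, there is such a procedure with 13 stored vectors which is strongly consistent under* (1) *and satisfies* (5) *under* (1) *and* (4).

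*(b) If $N$ is even, there is a matrix $A$ for which no such procedure that is not given $n$ and stores fewer than $N/2$ vectors satisfies* (5) *for all samples obeying* (1) *and* (4).

*(c) If the sequence $\xi_i$ is stationary, then (a) holds without $n$ being given.*

## Main Results

Let $H$ be a real Hilbert space and $A$ a bounded linear operator on $H$, not necessarily symmetric. We suppose that a number $\mu$ is known with

$$0<\mu<m=\inf_{\|u\|=1}(Au,u).\tag{6}$$

In particular $\|A^{-1}\|\le1/\mu$. The sample consists of vectors $y_i\in H$ and bounded linear operators $A_i$ such that

$$\|\bar A_n-A\|\to0,\qquad \bar A_n=\frac1n\sum_{i=1}^nA_i .\tag{7}$$

Put $\bar y_n=n^{-1}\sum_{i\le n}y_i$ and, for large $n$, $\hat x_n=\bar A_n^{-1}\bar y_n$. Our procedure has three parts.

*Approximate inversion.* From an interval $I$ of integers cut off, starting at the left, consecutive pieces of lengths $\lfloor|I|/2\rfloor,\lfloor|I|/4\rfloor,\dots,1$. Let $B_s$ be the mean of the $A_i$ over the $s$-th piece. For $r\in H$ put $r_0=r$ and

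$$r_s=r_{s-1}-\gamma_sB_sr_{s-1},\qquad Q_I(r)=\sum_s\gamma_sr_{s-1},\tag{8}$$

where

$$\gamma_s=\frac{(B_sr_{s-1},r_{s-1})}{\|B_sr_{s-1}\|^2}\quad\text{if }(B_sr_{s-1},r_{s-1})\ge\mu\|r_{s-1}\|^2>0,$$

and $\gamma_s=0$ otherwise. If $|I|\le1$, then $Q_I=0$. Three stored vectors suffice to compute $Q_I(r)$ while $I$ is being read.

*A preliminary estimate.* For $j\ge0$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$. Put $u_0=u_1=0$ and

$$u_{j+2}=u_j+2^{-j}Q_{I_{j+1}}\Big(\sum_{i\in I_j}(y_i-A_iu_j)\Big).\tag{9}$$

From now on $z_i$ denotes $u_j$ for $i\in I_j$. We keep the running sums

$$X_t=\sum_{i=1}^tz_i,\qquad R_t=\sum_{i=1}^t(y_i-A_iz_i).\tag{10}$$

*The correction.* Only this part uses the sample size $n$. Let $t_l=n-\lfloor n2^{-l}\rfloor$ and $J_l=\{t_{l-1}+1,\dots,t_l\}$, and put

$$W_n=\sum_{l\ge1}Q_{J_{l+1}}(R_{t_l}-R_{t_{l-1}}),\qquad x_n=\frac1n(X_n+\Pi_nW_n).\tag{11}$$

Here $\Pi_n$ is the projection onto the ball with centre $0$ and radius $\|R_n\|/\mu$.

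The three parts run simultaneously in one pass. We store six vectors for (9), two for (10) and five for (11), and each $A_i$ is applied to at most three vectors.

For $x\in H$ write $S(I)=\sum_{i\in I}(y_i-A_ix)$ and $S_n=S(\{1,\dots,n\})$, so that $n(\hat x_n-x)=\bar A_n^{-1}S_n$. For $\beta>0$ put

$$D_n=\max_I\Big(\frac n{|I|}\Big)^\beta\big(\|x\|+\|S(I)\|\big),\tag{12}$$

where $I$ runs over the $I_j$ contained in $\{1,\dots,n\}$ and the nonempty $J_l$.

**Theorem 1.** *Assume* (6) *and* (7). *If $\bar y_n\to y$, then $x_n\to A^{-1}y$.*

*Assume* (6), (7) *and*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\sum_{(1-\delta)n<i\le n}\|A_i\|=0.\tag{13}$$

*Then for each $\beta>0$ there are numbers $\theta_n\to0$, depending only on $\beta$, $\mu$ and the operators $A_i$, such that*

$$n\|x_n-\hat x_n\|\le\theta_nD_n\tag{14}$$

*for every sequence $y_i$, every $x\in H$ and all large $n$.*

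Condition (13) holds if the means of $\|A_i\|^2$ are bounded, or if the means of $\|A_i\|$ converge. For $A_i=\xi_i\xi_i^T$ it follows from (1) by taking traces.

**Corollary.** *Let $H$ be separable, assume* (6), *and let a random sample satisfy* (7) *and* (13) *a.s. Suppose that for some $x\in H$, some $q,\alpha>0$ and some $a_n>0$ with $a_n/n^\alpha$ nondecreasing,*

$$\mathbb E\|S(I)\|^q\le a_{|I|}^q\quad\text{for every interval } I.\tag{15}$$

*Then*

$$\frac n{a_n}(x_n-\hat x_n)\to0\quad\text{in probability.}\tag{16}$$

Thus any limit law of $n(\hat x_n-x)/a_n$, Gaussian or not, is shared by $x_n$. The case $a_n=\text{const}\cdot\sqrt n$ gives part (a) of the Proposition.

Consistency of the Robbins-Monro iteration under (7) is due to Fritz (1974), Györfi (1980) and Walk and Zsidó (1989), under successively weaker conditions on $\|A_i\|$. Kouritzin and Sadeghi (2015) derived rates of convergence from polynomial rates in the laws of large numbers.

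The efficiency of averaging goes back to Ruppert (1988) and Polyak and Juditsky (1992), and Yin (1991) extended it to mixing noise. Györfi and Walk (1996) studied averaging with constant gain. They found a biased limit for ergodic samples, and asymptotic normality under martingale or mixing assumptions. Shen, Zhang and Zhou (2026) proved asymptotic normality of the unaveraged iterate for martingale errors and convergent conditional covariances of the regressors.

The closest procedure to ours is that of Frostig, Ge, Kakade and Sidford (2015), which matches the risk of least squares in one pass for independent, identically distributed observations. Correcting a preliminary estimate by a Newton step is classical, and Agarwal, Bullins and Hazan (2017) computed such steps from sampled matrix-vector products. The iteration (8) is a safeguarded form of the minimal residual method of Krasnosel'skii and Krein (1952). What is new in Theorem 1 is first order equivalence without a rate in (7) and without any assumption on the dependence of the $A_i$.

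We now turn to procedures which must have an estimate ready at all times. A *recursive procedure with $k$ vectors* in $R^N$ is an iteration

$$(v_n,\sigma_n)=F_n(v_{n-1},\sigma_{n-1},\xi_n,\eta_n)\tag{17}$$

with fixed initial values and Borel maps $F_n$. Here $v_n$ is a list of $k$ vectors, the first of which is the estimate $x_n^\circ$, and $\sigma_n$ is a list of real numbers of any length.

We require the procedure to be *coordinate-free*: if an orthogonal map is applied to $\xi_n$, $\eta_n$ and all vectors of $v_{n-1}$, then $v_n$ undergoes the same map and $\sigma_n$ is unchanged. Every procedure built from inner products, scalar computations and linear combinations has this property.

**Theorem 2.** *Let $N$ be even. There are a positive definite matrix $A$ and independent centred Gaussian vectors $\eta_n$, $\mathbb E\|\eta_n\|^2\le1$, with the following property. For every recursive procedure with $k<N/2$ vectors there are random vectors $\xi_n$, $\|\xi_n\|\le\sqrt2$, such that* (1) *and* (4) *hold with $y=0$, but $\sqrt n(x^\circ_n-\hat x_n)$ does not tend to $0$ in probability.*

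The bound is sharp up to a factor of about two. Indeed, $\hat x_n$ itself can be computed with $N+1$ vectors, by storing a basis of the span of the observations and keeping the matrix entries in $\sigma_n$.

The $\xi_n$ of Theorem 2 agree with a fixed periodic sequence outside a nonrandom set of density zero. On that set they may depend on later errors, as (1) permits. We do not know whether they can be chosen non-anticipating. Memory lower bounds for regression with independent observations, such as that of Sharan, Sidford and Valiant (2019), are of a different kind, since they hold for known sample size too.

Stationarity removes the obstruction. For $j\ge2$ and $j^2\le n<(j+1)^2$ put $t=(j-1)^2$ and

$$\tilde x_n=\frac1t\big(X_t+Q_{\{t+1,\dots,j^2\}}(R_t)\big).\tag{18}$$

This procedure is recursive and again stores 13 vectors.

**Theorem 3.** *Under* (6) *and* (7), *$\bar y_n\to y$ implies $\tilde x_n\to A^{-1}y$. If the assumptions of the Corollary hold with* (13) *replaced by stationarity of the sequence $A_i$, then* (16) *holds for $\tilde x_n$.*

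Theorems 2 and 3 give parts (b) and (c) of the Proposition.

## Proofs

*Proof of Theorem 1.* Put

$$\kappa(I)=\sup_{r\ne0}\|Q_I(r)-A^{-1}r\|/\|r\|.$$

Condition (7) says nothing about the short pieces of $I$. The following lemma, proved after the theorem, shows that they can do little harm.

**Lemma 1.** *We always have $\|Q_I(r)\|\le2\|r\|/\mu$, and hence $\kappa(I)\le3/\mu$. If $|I|\ge2^p$ and $\|B_s-A\|\le\epsilon\le m-\mu$ for $s\le p$, then*

$$\kappa(I)\le\frac{2\epsilon}{\mu^2}+\frac{3\rho^p}\mu,\qquad \rho=\Big(1-\frac{\mu^2}{4\|A\|^2}\Big)^{1/2}.\tag{19}$$

Below, $C$ and $o(1)$ denote constants and null sequences which do not depend on $x$ or on the $y_i$. By (7),

$$\Delta_n=\max_{t\le n}\Big\|\sum_{i=1}^t(A_i-A)\Big\|=o(n).$$

For $I\subset\{1,\dots,n\}$ we have $\|B_s-A\|\le2\Delta_n/\lfloor|I|2^{-s}\rfloor$. Lemma 1 therefore gives

$$\lim_{j\to\infty}\kappa(I_j)=0,\qquad \lim_{n\to\infty}\kappa(J_l)=0\quad\text{for each fixed } l.\tag{20}$$

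Let $G_j$ be the mean of the $A_i$ over $I_j$, so that $G_j\to A$. The argument of $Q_{I_{j+1}}$ in (9) is $r=S(I_j)-2^jG_j(u_j-x)$, and

$$2^j(u_{j+2}-x)=A^{-1}S(I_j)+2^jA^{-1}(A-G_j)(u_j-x)+\big(Q_{I_{j+1}}(r)-A^{-1}r\big).$$

Hence $h_j=2^j\|u_j-x\|$ satisfies $h_{j+2}\le C\|S(I_j)\|+o(1)h_j$. The coefficient of $h_j$ is eventually below $1/2$, so induction gives

$$h_j\le C\big(\|x\|+\max_{i<j}\|S(I_i)\|\big).\tag{21}$$

Put $E_t=\sum_{i\le t}(A_i-A)(z_i-x)$. By (10),

$$R_t=S_t-E_t-A(X_t-tx).\tag{22}$$

Since $z_i$ is constant on each $I_j$, we get for $t\le n$

$$\|E_t\|\le\sum_{2^j\le n}2^{1-j}\Delta_{2^{j+1}}h_j,\qquad \|X_t-tx\|+\|R_t-S_t\|\le C\sum_{2^j\le n}h_j.\tag{23}$$

Suppose that $\bar y_n\to y$, and take $x=A^{-1}y$. Then $S_n/n\to0$, so $h_j/2^j\to0$ by (21), and (23) yields

$$X_n/n\to A^{-1}y,\qquad R_n/n\to0.\tag{24}$$

As $\|\Pi_nW_n\|\le\|R_n\|/\mu$, the first assertion follows.

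Now let $x$ and the $y_i$ be arbitrary. By (12) and (21),

$$h_j\le C(2^j/n)^\beta D_n\quad(2^j\le n),\qquad \|S(J_l)\|\le2^{(1-l)\beta}D_n .$$

Thus $\|S_{t_l}\|$ and, by (23), $\|R_{t_l}\|$ are at most $CD_n$ for all $l$. This includes $\|S_n\|$ and $\|R_n\|$.

Since $2^{-j}\Delta_{2^{j+1}}\to0$, the first bound in (23) and the Toeplitz lemma give $\|E_n\|\le o(1)D_n$. By (22),

$$\|X_n+A^{-1}R_n-n\hat x_n\|=\|(A^{-1}-\bar A_n^{-1})S_n-A^{-1}E_n\|\le o(1)D_n.\tag{25}$$

Condition (13) has not been used so far.

It remains to compare $\Pi_nW_n$ with $A^{-1}R_n$. The latter lies in the ball onto which $\Pi_n$ projects, so

$$\|\Pi_nW_n-A^{-1}R_n\|\le\|W_n-A^{-1}R_n\|\le\sum_{l\ge1}\kappa(J_{l+1})\|R_{t_l}-R_{t_{l-1}}\|.$$

If $l\ge2$ and $i\in J_l$, then $i>n/2$, whence $\|z_i-x\|\le CD_n/n$. Therefore

$$\|R_{t_l}-R_{t_{l-1}}\|\le CD_n\Big(2^{-l\beta}+\frac1n\sum_{i\in J_l}\|A_i\|\Big).$$

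For $l>p$ we use this estimate together with $\kappa\le3/\mu$. We obtain, for every $p\ge1$ and with $C$ independent of $p$,

$$\|\Pi_nW_n-A^{-1}R_n\|\le CD_n\Big(\sum_{l\le p}\kappa(J_{l+1})+2^{-p\beta}+\frac1n\sum_{t_p<i\le n}\|A_i\|\Big).$$

By (20) and (13), the infimum over $p$ of the bracket tends to $0$. Together with (25) this proves (14). ∎

*Proof of Lemma 1.* If $\gamma_s>0$, then

$$\mu\gamma_s\|r_{s-1}\|^2\le\gamma_s(B_sr_{s-1},r_{s-1})=\|r_{s-1}\|^2-\|r_s\|^2\le2\|r_{s-1}\|\big(\|r_{s-1}\|-\|r_s\|\big).$$

So $\gamma_s\|r_{s-1}\|\le(2/\mu)(\|r_{s-1}\|-\|r_s\|)$ for all $s$. Whatever the $B_s$ may be, it follows that

$$\sum_{s>p}\gamma_s\|r_{s-1}\|\le\frac2\mu\|r_p\|.\tag{26}$$

The case $p=0$ is the first assertion.

Under the further assumptions, for $s\le p$ we have $(B_su,u)\ge\mu\|u\|^2$ and $\|B_s\|\le2\|A\|$. Hence $\|r_s\|\le\rho\|r_{s-1}\|$. Moreover,

$$A\sum_{s\le p}\gamma_sr_{s-1}-r=-r_p+\sum_{s\le p}\gamma_s(A-B_s)r_{s-1},$$

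and the right side has norm at most $(\rho^p+2\epsilon/\mu)\|r\|$. Applying $A^{-1}$ and adding (26), we obtain (19). ∎

*Remark.* If $H$ is separable and fixed test vectors are allowed, Theorem 1 needs no knowledge of $\mu$. Take unit vectors $g_j$ such that every tail of the sequence is dense in the unit sphere. Then $\liminf(G_jg_j,g_j)=m$.

Let $\mu_j$ be the largest of $1,\frac12,\frac14,\dots$ which is at most half of each positive number among $(G_ig_i,g_i)$, $i<j$. Use $\mu_j$ in the computations begun during $I_j$. The $\mu_j$ decrease to a value in $(0,m/2]$, which is reached after finitely many steps. Only the constant in (21) is affected by these steps.

*Proof of the Corollary.* Take $\beta<\alpha$. With $I$ as in (12), condition (15) gives

$$\mathbb E\max_I\Big(\frac n{|I|}\Big)^{\beta q}\|S(I)\|^q\le a_n^q\sum_I\Big(\frac{|I|}n\Big)^{(\alpha-\beta)q}\le \text{const}\cdot a_n^q.$$

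Also $n^\beta=O(a_n)$. Thus $D_n/a_n$ is bounded in probability, and (14) gives (16). ∎

*Proof of Theorem 2.* Write $N=2d$ and $R^N=R^d\oplus R^d$. Let $e_1,\dots,e_d$ be the standard basis of $R^d$, and let $b$ be a standard Brownian motion in $R^d$.

We show that a procedure which succeeds on all of the samples below must hold in its memory, shortly before each time $n$, a short path ending near $b(n)$. The roughness of $b$ then forces the memory to span $R^d$.

*The samples.* Let $\mathscr X$ be the set of sequences $U=(U_n)$ of random orthogonal $d\times d$ matrices, defined on the probability space of $b$, such that $U_n$ is the identity outside a nonrandom set of indices of density zero.

To $U$ we attach a sample made of periods of $N$ observations. The $n$-th period consists of

$$\xi=(e_i,0),\qquad\eta=\big(b(n)-b(n-1),e_i\big)\,\xi\qquad(i=1,\dots,d),$$

followed by

$$\xi=(e_i,-U_ne_i),\qquad\eta=0\qquad(i=1,\dots,d).$$

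The $\eta$'s do not depend on $U$. Conditions (1) and (4) hold with $y=0$ and, in block form,

$$A=\frac1N\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad A^{-1}=N\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

So each of the two components of $n\hat x_{Nn}$ equals $b(n)+o_{\mathbb P}(\sqrt n)$.

Suppose that a procedure with $k<d$ vectors satisfies (5) for every $U\in\mathscr X$. Let $w_n(U)\in R^d$ be the second component of $n\,x^\circ_{Nn}$. Then for all $U$ and $\epsilon>0$,

$$\pi_n^\epsilon(U)=\mathbb P\big(\|w_n(U)-b(n)\|>\epsilon\sqrt n\big)\to0.\tag{27}$$

*Local uniformity.* Give $\mathscr X$ the metric

$$\operatorname{dist}(U,U')=\sup_n\frac1n\#\{i\le n:\ U_i\text{ and }U_i'\text{ are not the same function}\}.$$

Distance less than $1/n$ forces the first $n$ terms to agree. Hence a Cauchy sequence stabilizes termwise and converges in the metric to its termwise limit, which again lies in $\mathscr X$. So $\mathscr X$ is complete, and each $\pi^\epsilon_n$ is locally constant.

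For fixed $\epsilon$, the closed sets $\{U:\pi_n^\epsilon(U)\le\epsilon\text{ for all }n\ge n_0\}$, $n_0=1,2,\dots$, cover $\mathscr X$ by (27). By Baire's theorem the union of their interiors is dense, and these unions have a common point $U$ as $\epsilon$ runs over the positive rationals. Fix this $U$. For every $\epsilon>0$ there are $\delta=\delta(\epsilon)\in(0,1)$ and $n_0(\epsilon)$ such that

$$\pi_n^\epsilon(U')\le\epsilon\quad\text{if }n\ge n_0(\epsilon)\text{ and }\operatorname{dist}(U,U')\le\delta.\tag{28}$$

*Changes which the procedure cannot notice.* Run the procedure on the sample of $U$, and now let $(v_i,\sigma_i)$ denote its state after $i$ periods. Let $V_i\subset R^d$ be the span of the second components of the vectors in $v_i$, so that $\dim V_i\le k$. Let $M_i$ be the reflection of $R^d$ which equals $1$ on $V_i$ and $-1$ on $V_i^\perp$.

Fix $n\ge n_0(\epsilon)$ and put $a=\lceil(1-\delta)n\rceil$. For $a\le i<n$ let $O_i$ be either $M_i$ or the identity, chosen in any measurable way. Put $T_i=O_aO_{a+1}\cdots O_{i-1}$, with $T_a$ the identity. Define $U'_i=T_iU_i$ for $a<i\le n$, and $U_i'=U_i$ otherwise. Then $U'\in\mathscr X$ and $\operatorname{dist}(U,U')\le\delta$.

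Let these matrices act on $R^N$ through the second component. We claim that for $a\le i\le n$ the state after $i$ periods of the sample of $U'$ is $(T_iv_i,\sigma_i)$. This is clear for $i=a$. If it holds for $i-1$, then the vectors entering period $i$ are $T_{i-1}v_{i-1}=T_iv_{i-1}$, because $O_{i-1}$ fixes $v_{i-1}$. The observations of period $i$ are also the images under $T_i$ of the original ones. The procedure is coordinate-free, so the claim holds for $i$. In particular,

$$w_n(U')=T_nw_n(U).$$

Define finite sets $K_n\subset K_{n-1}\subset\dots\subset K_a$ by

$$K_n=\{w_n(U)\},\qquad K_i=K_{i+1}\cup M_iK_{i+1}.$$

Then $K_a$ is the set of all possible values of $T_nw_n(U)$. Among the finitely many choices of $O_a,\dots,O_{n-1}$, take the first one for which this value is farthest from $b(n)$. By (28), with probability at least $1-\epsilon$,

$$\|z-b(n)\|\le\epsilon\sqrt n\quad\text{for all }z\in K_a.\tag{29}$$

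*Short paths.* We use Steiner points, as Bubeck, Klartag, Lee, Li and Sellke (2020) did for nested convex bodies. Let $\lambda$ be the uniform probability on the unit sphere of $R^d$, and put

$$H_i(u)=\max_{z\in K_i}(z,u),\qquad p_i=d\int H_i(u)\,u\,\lambda(du).$$

Then $p_n=w_n(U)\in V_n$. For $i<n$ we have $M_iK_i=K_i$, hence $M_ip_i=p_i$, that is, $p_i\in V_i$.

Since $H_i\ge H_{i+1}$,

$$\|p_i-p_{i+1}\|\le d\int(H_i-H_{i+1})\,d\lambda .$$

On the event (29) we have $H_a-H_n\le2\epsilon\sqrt n$, and summation gives

$$\|p_n-b(n)\|+\sum_{i=a}^{n-1}\|p_i-p_{i+1}\|\le(2d+1)\epsilon\sqrt n.\tag{30}$$

Such paths cannot exist before all times at once, by the next lemma, whose proof we postpone. We write Var for total variation.

**Lemma 2.** *There is a Borel set $\mathscr G\subset C([1,2],R^d)$, containing almost every path of $b$, such that every $g\in\mathscr G$ has the following property. Let $V^j(s)$, $j\ge1$, $1\le s\le2$, be subspaces of $R^d$. Suppose that for every rational $t\in(1,2]$ and every $\epsilon>0$ there is $\delta\in(0,t-1)$ such that, for all large $j$, some function $p^j$ on $[t-\delta,t]$ satisfies*

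$$p^j(s)\in V^j(s)\ \text{ for all }s,\qquad\|p^j(t)-g(t)\|+\operatorname{Var}p^j\le\epsilon.\tag{31}$$

*Then $V^j(s)=R^d$ for some $j$ and $s$.*

Choose a compact set $\mathscr K\subset\mathscr G$ which contains the path of $b$ with probability greater than $1/2$. Let $\tau_1,\tau_2,\dots$ list the rationals of $(1,2]$, each infinitely often, and put $\epsilon_i=2^{-i-2}$. For each $j$ choose an integer $n_j$ such that $n_j\tau_i$ is an integer not less than $n_0(\epsilon_i)$ for all $i\le j$.

With probability at least $3/4$, the event (29) occurs for all the pairs $(n,\epsilon)=(n_j\tau_i,\epsilon_i)$, $i\le j$. The process $b_j(t)=b(n_jt)/\sqrt{n_j}$ is again a Brownian motion. So there is an outcome $\omega_j$ at which all these events occur and $b_j\in\mathscr K$.

Along a subsequence, $b_j(\cdot,\omega_j)$ converges uniformly to some $g\in\mathscr K$. Put $V^j(s)=V_{\lceil n_js\rceil}(\omega_j)$. For fixed $i$ and $j\ge i$, (30) provides a function

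$$p^j(s)=p_{\lceil n_js\rceil}/\sqrt{n_j}\in V^j(s),\qquad(1-\delta(\epsilon_i))\tau_i\le s\le\tau_i,$$

with

$$\|p^j(\tau_i)-b_j(\tau_i,\omega_j)\|+\operatorname{Var}p^j\le\sqrt2(2d+1)\epsilon_i.$$

Thus the hypothesis of Lemma 2 holds along the subsequence. Its conclusion contradicts $\dim V^j(s)\le k<d$. ∎

*Proof of Lemma 2.* Let $J\subset[1,2]$ be an interval with distinct rational endpoints. Divide it into $M$ equal parts, and each part into $d$ equal intervals. For a path $g$, form the $d\times d$ matrix whose rows are the $d$ increments of $g$ in the $l$-th part, and let $s_l$ be its smallest singular value.

For Brownian motion the variables $\sqrt M s_l$ are independent and a.s. positive, with a common law not depending on $M$. Hence $\sum_ls_l\to\infty$ in probability as $M\to\infty$. Let $\mathscr G$ be the set of paths for which $\sup_M\sum_ls_l=\infty$ for every such $J$. It is a Borel set of probability one.

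Fix $g\in\mathscr G$. We first show that, for every function $\nu$ of bounded variation from a nondegenerate subinterval of $[1,2]$ into the unit sphere,

$$(g(t),\nu(t))\ne0\quad\text{for some rational }t.\tag{32}$$

Otherwise take $J$ as above in the domain of $\nu$. Let $\nu_l$ be the value of $\nu$ at the left end of the $l$-th part, and $c_l$ its variation on that part. At the division points $t$ of this part, $|(g(t),\nu_l)|\le\|g\|_\infty c_l$. Thus $s_l\le2\sqrt d\,\|g\|_\infty c_l$, and $\sum_ls_l$ is bounded in $M$, a contradiction.

Now we prove the following statement by induction on $r=0,\dots,d$:

*On some nondegenerate compact interval $J$, and along a subsequence of indices $j$, there are orthonormal bases $f_1^j(s),\dots,f_d^j(s)$, with variations in $s$ bounded uniformly in $j$, whose first $r$ vectors lie in $V^j(s)$.*

For $r=0$ take a constant basis. The case $r=d$ proves the lemma.

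Suppose the statement holds for some $r<d$. Let $\varphi^j(s)$ be the variation of $f_d^j$ on the part of $J$ up to $s$. By Helly's selection theorem we may assume that $f_d^j\to f$ and $\varphi^j\to\varphi$ pointwise, where $f$ has bounded variation and $\varphi$ is nondecreasing.

The left limits $\nu(t)=f(t-)$ are unit vectors and form a function of bounded variation. By (32) there is a rational $t$ interior to $J$ with

$$c=|(g(t),\nu(t))|>0.$$

Take $\delta$ and $p^j$ from (31) with $\epsilon=c/4$. Choose $t'<t''$ in $J\cap(t-\delta,t)$ so close to $t$ that

$$\|g(t)\|\,\big(\|f(t')-\nu(t)\|+\varphi(t'')-\varphi(t')\big)<c/4 .$$

For large $j$ and all $s\in[t',t'']$ we then have $\|g(t)\|\,\|f_d^j(s)-\nu(t)\|\le c/4$ and $\|p^j(s)-g(t)\|\le c/4$. Therefore

$$|(p^j(s),f_d^j(s))|\ge c/2.$$

So the matrices with columns

$$f_1^j(s),\dots,f_r^j(s),\ p^j(s),\ f_{r+1}^j(s),\dots,f_{d-1}^j(s)$$

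are uniformly bounded and have determinants of absolute value at least $c/2$. They lie in a compact set of invertible matrices, and on such a set Gram-Schmidt orthonormalization is a Lipschitz map. It produces bases of uniformly bounded variation on $[t',t'']$ whose first $r+1$ vectors lie in $V^j(s)$. This completes the induction. ∎

*Proof of Theorem 3.* Consistency follows from (24) and the first assertion of Lemma 1.

For the second statement let $I=\{t+1,\dots,j^2\}$ as in (18), and take $\beta<\alpha$. By (25) and $\|R_t\|\le CD_t$, neither of which uses (13), we have a.s.

$$t\|\tilde x_n-\hat x_t\|\le\big(o(1)+C\kappa(I)\big)D_t.$$

By stationarity, $\|B_s-A\|$ has the law of $\|\bar A_L-A\|$ with $L=\lfloor|I|2^{-s}\rfloor$. Since $|I|\to\infty$, (7) and (19) show that $\kappa(I)\to0$ in probability. As in the proof of the Corollary, $D_t=O_{\mathbb P}(a_n)$. Since $t/n\to1$, we get

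$$n(\tilde x_n-\hat x_t)=o_{\mathbb P}(a_n).$$

Finally,

$$n(\hat x_t-\hat x_n)=\Big(\frac nt\bar A_t^{-1}-\bar A_n^{-1}\Big)S_t-\bar A_n^{-1}(S_n-S_t).$$

The operator in brackets tends to $0$ a.s. By (15), $S_t=O_{\mathbb P}(a_n)$ and $S_n-S_t=O_{\mathbb P}(a_{n-t})$, where $a_{n-t}\le(1-t/n)^\alpha a_n=o(a_n)$. Hence the right side is $o_{\mathbb P}(a_n)$, and (16) follows for $\tilde x_n$. ∎
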